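# Grokking as Logarithmic Creep in Two Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rubin, Seroussi and Ringel describe grokking as a first-order transition into a mixed phase, where "droplets" of teacher-aware neurons coexist with ordinary ones. We ask how this phase fills up during training. We treat their erf student and linear-plus-cubic teacher, trained by Langevin dynamics on the population loss in their mean-field scaling. The width is polynomial in the input dimension $d$ and much larger than $d$. Beyond the transition, we determine the network at time $t=e^{sd}$ as $d\to\infty$, through a first plateau, a learning stage and a second plateau. Each droplet raises the barrier for the next, and during learning the number of droplets is the one at which the barrier equals $s$. When the effective interaction $u$ is then taken large, with $u^{-1/2}\ll s\ll u^{-1/6}$, the test error is asymptotic to $Cd/(\sqrt u\log t)$. The constant is explicit and does not depend on the teacher's linear part. Near the transition, the second plateau is the Bayesian prediction. For large $u$ it is not: its error has order $u^{-1/3}$, while that of the posterior is $O(u^{-1/2+\delta})$ for every $\delta>0$.

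## 1 Introduction

Adaptive kernel theories describe feature learning through a self-consistent action for a single neuron (Seroussi et al., 2023). Rubin, Seroussi and Ringel (2024), henceforth RSR, observed that this action can develop new minima as data are added. Some neurons, the droplets, then align with the teacher, while the others remain in a Gaussian "gas". RSR proposed this mixed phase as the state of a network that has grokked (Power et al., 2022).

That is a description of equilibrium. The analogy with a supersaturated vapour suggests a dynamics too: one long wait for a droplet, followed by rapid condensation. Here, however, a droplet is a single neuron and cannot grow by absorbing others. In a network of width $N$, about $N/d$ neurons must cross a barrier separately, and each crossing alters the error that drives the rest.

We solve this filling process for the teacher-student model of RSR. Our results concern the population loss, polynomial widths $N\gg d$, and $d\to\infty$ at a fixed interaction $u$ beyond the transition.

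- Fixing the number of droplets gives a one-parameter family of mixed states. The nucleation barrier increases strictly along it (Claim I).
- The finite network follows this family, with barrier equal to $(\log t)/d$. Its learning curve is deterministic and continuous in $(\log t)/d$, and it spans a whole interval of exponential time scales (Claim II).
- For large $u$ and $u^{-1/2}\ll(\log t)/d\ll u^{-1/6}$, the test error decays as $1/\log t$ with an explicit constant (Claim III).
- The process reaches a second plateau. This is the true equilibrium near the transition and a false one for large $u$ (Claim IV).

**Prior works.** Convergence bounds for mean-field Langevin dynamics rest on log-Sobolev constants (Nitanda et al., 2022; Chizat, 2022). Mousavi-Hosseini et al. (2024) obtain nearly linear sample complexity with time $e^{\tilde O(d)}$ for isotropic inputs. Such bounds do not locate the network at intermediate times. Ben Arous et al. (2020) prove slow escape from free-energy wells for a single spherical particle. Monmarché (2025) studies exit times of metastable mean-field particle systems. Ersoy and Wiesner (2026) explain grokking by Arrhenius escape from a metastable phase. Our subject is the history after the first escape, when the landscape changes with every crossing.

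The rule "barrier equals temperature times log time" is a classical heuristic for flux creep in superconductors (Blatter et al., 1994), from which we take the name. Its rigorous counterpart in a fixed landscape is the theory of simulated annealing (Holley et al., 1989), whose path bound we use. Our free-energy estimate adapts the conditional-law argument of Chen, Ren and Wang (2022) to separate wells. We know of no earlier derivation of such a learning curve for a neural network.

## 2 Model

### 2.1 Non-linear teacher model

Inputs are $\mathbf x\sim\mathcal N(0,I_d)$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ refer to $L^2$ of this law. The teacher and student are
$$y=\ell H_1-\beta H_3,\qquad f=\sum_{i=1}^Na_i\operatorname{erf}(w_i\cdot\mathbf x),$$
where $H_1=x_1$, $H_3=x_1^3-3x_1$, $\ell\in\mathbb R$ and $\beta>0$. Reversing the signs of $y$ and the $a_i$ covers a positive cubic coefficient. The priors are $a_i\sim\mathcal N(0,\sigma_a^2/N)$ and $w_i\sim\mathcal N(0,\sigma_w^2I_d/d)$. We call $r=y-f$ the discrepancy, so that $\|r\|^2$ is the test error.

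### 2.2 Training the model

As in the theory of RSR, the loss is the population loss $n\|r\|^2/(2\sigma^2)$. Put
$$u=J^2=\frac{n^2\sigma_a^2}{\sigma^4dN},\qquad\kappa=\sigma_a\sqrt{N/d},\qquad c=\frac1{2\sigma_w^2}.$$
Write $a_i=\sigma_a\sqrt{d/N}\,\alpha_i$ and $w_i=\sigma_wv_i$. Then $\theta_i=(\alpha_i,v_i)$ has prior $\lambda=\mathcal N(0,I_{d+1}/d)$. With $\Phi(\theta)=\alpha\operatorname{erf}(\sigma_wv\cdot\mathbf x)$, the network and the unnormalized posterior are
$$f=\frac{\kappa d}N\sum_i\Phi(\theta_i),\qquad\pi=e^{-NJ\|r\|^2/2\kappa}\,\lambda^{\otimes N}.\tag1$$
Training starts from the prior and follows
$$d\theta_i=-\Gamma\big[\theta_i-J\langle r,\nabla\Phi(\theta_i)\rangle\big]dt+\sqrt{2\Gamma/d}\;dB_i,\qquad\Gamma=\operatorname{diag}(\eta,I_d).\tag2$$
This process is reversible for $\pi$. The parameter $\eta$ is the relative speed of the read-out layer.

### 2.3 Derivation overview

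#### 2.3.1 The action of one neuron

The overlap of a neuron with the teacher is $m=v_1/\sqrt{c+|v|^2}$. Given $x_1$, its mean activation is $\psi_m=\operatorname{erf}\big(mx_1/\sqrt{2(1-m^2)}\big)$. With $\omega=\sqrt{2/\pi}$,
$$\langle H_1,\psi_m\rangle=\omega m,\qquad\langle H_3,\psi_m\rangle=-\omega m^3,\qquad\langle\psi_m,\psi_{m'}\rangle=\omega^2\arcsin(mm').\tag3$$
For a discrepancy depending only on $x_1$, put $R(m)=\langle r,\psi_m\rangle$. Integrating out the neuron's other coordinates leaves the weight $e^{-dS(m)}$ to exponential order, where
$$S(m)=I(m)-\frac u2R(m)^2,\qquad I(m)=\frac{cm^2}{2(1-m^2)}-\frac12\log(1-m^2).\tag4$$
This is the action of RSR, except that we integrate over the norm of the transverse weights instead of freezing it.

#### 2.3.2 Mixed states with a prescribed number of droplets

Suppose that $MN/d$ neurons sit at $(\alpha,m)=\pm(\bar\alpha,\mu)$ and the rest form a gas around $m=0$. With $k=\omega/\sqrt{1+c}$, self-consistency reads
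$$\begin{gathered}r=y-\frac{\kappa kg}{1-g^2}H_1-\kappa M\bar\alpha\psi_\mu,\qquad g=Jk\langle r,H_1\rangle\in(-1,1),\\ \bar\alpha=JR(\mu)>0,\qquad S'(\mu)=0,\qquad S(\mu)\le0,\qquad0<\mu<1.\end{gathered}\tag5$$
We write $r_M,S_M,\mu_M$ for the solution. At $M=0$ the first line alone determines $r_0$ and $S_0$. There is a critical value $u_c\in(0,\infty)$ such that $\min S_0<0$ exactly when $u>u_c$ (App. A.2).

The proof alternates two steps. While the network's free energy is close to that of the state $M$, its discrepancy stays near $r_M$, so each neuron sees an almost fixed landscape. After a small batch of neurons has crossed, we show that the free energy relaxes to its new constrained minimum. The second step keeps errors from accumulating over exponentially long times.

## 3 Results

**Scaling setup.** We fix $\ell,\beta,c,\kappa$ and $u>u_c$, and let
$$d\to\infty,\qquad N/d\to\infty,\qquad N\le d^{O(1)},\qquad1\le\eta\le d^{O(1)}.\tag6$$
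The scaling of RSR is $N\propto d^2$. Equal learning rates for all original weights then give $\eta\propto d^2$, up to a polynomial change of time unit. All four claims below are theorems, proved in the Supplementary Material.

**Claim I. Droplets inhibit nucleation.** *The solution of (5) at $M=0$ continues analytically over an interval $[0,M_1]$, with $0<M_1<\infty$. Along it:*

1. *$\mu_M$ is a non-degenerate minimum of $S_M$. The only critical point in $(0,\mu_M)$ is a non-degenerate maximum $b_M$.*
2. *$S_M(\mu_M)$ increases strictly and reaches zero at $M_1$.*
3. *The barrier $\Delta(M)=S_M(b_M)$ satisfies $\Delta>0$ and $\Delta'>0$.*

*Let $\Lambda$ be the value of $S_{M_1}$ at its first critical point beyond $\mu_{M_1}$, or $\infty$ if there is none. Then $\Lambda>\Delta(M_1)$.*

Put $\Delta_0=\Delta(0)$ and $\Delta_1=\Delta(M_1)$, and define
$$M(s)=\begin{cases}0,&s\le\Delta_0,\\ \Delta^{-1}(s),&\Delta_0\le s\le\Delta_1,\\ M_1,&s\ge\Delta_1.\end{cases}$$

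**Claim II. The creep law.** *Under (6), for any $0<s_-<s_+<\Lambda$, the discrepancy $r(t)$ of the process (2) satisfies*
$$\sup_{s_-\le s\le s_+}\big\|r(e^{sd})-r_{M(s)}\big\|\longrightarrow0\quad\text{in probability.}$$
*For each $0<s<\Delta_1$, the droplet count $\frac dN\#\{i:|m_i(e^{sd})|>b_{M(s)}\}$ converges in probability to $M(s)$.*

Thus the limiting test error is $\mathcal L_u(s)=\|r_{M(s)}\|^2$. In the next two claims $u$ varies after the limit (6), with $\ell,\beta,c,\kappa$ fixed.

**Claim III. An inverse-logarithmic learning curve.** *If $u\to\infty$, $u^{1/2}s\to\infty$ and $u^{1/6}s\to0$, then*
$$\mathcal L_u(s)\sim\frac{32}{15}\sqrt{\frac\pi2}\;\frac{(1+c)^{3/2}\beta}{\sqrt u\,s}.\tag7$$

Since $s=(\log t)/d$, halving the error in this range requires squaring the training time. RSR suggested that the linear part of the teacher assists in learning the cubic part. The coefficient $\ell$ is absent from (7), so there is no such assistance at leading order in this range.

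**Claim IV. True and false equilibria.**

1. *If $\Lambda=\infty$, then $\|r-r_{M_1}\|\to0$ in posterior probability under (6). This is the case for all $u>u_c$ sufficiently close to $u_c$.*
2. *As $u\to\infty$,*
$$\Delta_1\asymp u^{-1/6},\qquad\Lambda/\Delta_1\to4.53\ldots,\qquad\|r_{M_1}\|^2\asymp u^{-1/3}.$$
*In contrast, for each $\delta>0$ there is a $C_\delta$ such that, for every large $u$, the posterior probability of $\|r\|^2\le C_\delta u^{-1/2+\delta}$ tends to one under (6).*

For large $u$, therefore, learning stops at a time $T_1=e^{\Delta_1d}$. The network then remains far from the Bayesian error until at least $T_1^{4.5}$.

## 4 Discussion

The mixed phase does not form in one event. Its droplets appear over a continuum of exponential time scales, and the first species of droplet can saturate well before the posterior is reached.

Three questions remain open.

- We do not follow the dynamics beyond $s=\Lambda$, where a second species is expected to nucleate.
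- We use the population loss, so we say nothing about a gap between training and test error.
- Our estimates are not uniform in $u$. With $n_{\rm eff}=n\sigma_a^2/\sigma^2=\kappa d\sqrt u$, formula (7) gives an error proportional to $d^2/(n_{\rm eff}\log t)$. This suggests that polynomial-time training needs $n_{\rm eff}$ of order $d^2$, up to logarithms, against order $d$ at equilibrium. We have not proved that extrapolation.

# Supplementary Material

## A The mixed states: proof of Claim I

### A.1 Shape of the action

Write $\arcsin z=\sum_j\gamma_jz^{2j+1}$, so that $\gamma_j>0$, $\gamma_1=1/6$ and $\gamma_2=3/40$. By (3) and (5), $R(m)=\sum_jp_jm^{2j+1}$ with
$$Jp_0=\sqrt{1+c}\,g,\qquad p_1=\omega\beta-\Theta,\qquad p_j=-6\gamma_j\Theta\mu^{2j-2}\quad(j\ge2),\tag8$$
where $\Theta=\omega^2\kappa M\bar\alpha\mu^3/6\ge0$. As functions of $x=m^2$, both $p=R/m$ and $\tilde p=R'$ are concave and bounded on $[0,1]$. Moreover,
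$$S'(m)/m=Q(x)-up\tilde p,\qquad Q(x)=c(1-x)^{-2}+(1-x)^{-1}.$$
Here $(\log Q)''>0$ and $Q\ge1+c>up_0^2$.

Suppose that $S\le0$ at some $m>0$ with $R(m)>0$. Then $p_1>0$, since otherwise $p\le p_0$. The set $\{p>0\}$ is an interval; call its right endpoint $m_0^2\le1$.

To the left of this interval $p$ is increasing and non-positive. There $p\tilde p\le p^2\le p_0^2$, so $S'>0$. Inside the interval, $S'>0$ wherever $\tilde p\le0$. On the subinterval where $p,\tilde p>0$, the function $\log(up\tilde p/Q)$ has negative second derivative and is negative near both ends.

It follows that $S'$ has exactly two zeros $b<\mu$ in $(0,m_0)$. Both are simple, and $R,R'>0$ at both. Beyond $\mu$, the action increases to $I(m_0)$, which is infinite if $m_0=1$. Since $\Delta<I(b)<I(\mu)$, we can define $\bar m_M\in(\mu,m_0)$ by
$$S_M(\bar m_M)=I(\mu_M)>\Delta(M).$$
This proves part 1 for every solution of (5), and also $\Lambda>\Delta_1$.

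### A.2 Continuation

At $M=0$, $g$ is the unique root in $(-1,1)$ of $g/(Jk)+\kappa kg/(1-g^2)=\ell$. For $m>0$, $S_0$ can be non-positive only where $R>0$. The positive part of $JR$ increases with $J$: for $\ell\ge0$ because $g$ does not decrease, and for $\ell<0$ because $p_0$ increases. Also $S_0\ge0$ for small $J$, while $\min S_0<0$ for large $J$. This gives $u_c$. By A.1, (5) has a unique solution at $M=0$ when $u\ge u_c$.

Linearize (5), writing dots for variations. Let $\mathsf H$ be the Hessian of $\alpha^2/2+I(m)-J\alpha R(m)$ at $(\bar\alpha,\mu)$. It is positive definite because $S''(\mu)>0$. Put $\varsigma=\kappa Jk^2(1+g^2)/(1-g^2)^2$ and $z=(\dot{\bar\alpha},\dot\mu)$. Pairing the linearized first equation with $\dot r$ gives
$$-\kappa\dot M\bar\alpha\,\dot R(\mu)=\|\dot r\|^2+\varsigma\langle\dot r,H_1\rangle^2+\frac{\kappa M}Jz^\top\mathsf Hz,\tag9$$
where $\dot R(m)=\langle\dot r,\psi_m\rangle$.

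If $\dot r=0$, the linearized equations force $\dot g=0$, $z=0$ and then $\dot M=0$. So the linearization at fixed $M$ is injective, and the implicit function theorem applies. Taking $\dot M=1$ in (9) gives $\dot R(\mu)<0$. Hence $\frac d{dM}S_M(\mu_M)=-uR(\mu)\dot R(\mu)>0$.

Define
$$F(M)=\frac J\kappa\Big(\langle r_M,y\rangle-\frac12\|r_M\|^2\Big)+\frac12\log(1-g^2)+MS_M(\mu_M).\tag{10}$$
Equations (5) give $F'(M)=S_M(\mu_M)\le0$. They also give
$$F=\frac J{2\kappa}\|r_M\|^2+\Big[\frac{g^2}{1-g^2}+\frac12\log(1-g^2)\Big]+M\Big[\frac{\bar\alpha^2}2+I(\mu)\Big].$$
All three terms are non-negative, so $F\le F(0)$ bounds $r_M$ and keeps $|g|$ away from 1. Then $S_M(\mu)\le0$ keeps $\mu$ away from 0 and 1, and $\bar\alpha^2\ge2I(\mu)$ keeps $\bar\alpha$ away from 0. The last term therefore bounds $M$. The branch continues until $S_M(\mu_M)=0$, at a finite $M_1$. This proves part 2.

### A.3 The barrier increases

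Take $\dot M=1$. The coefficient of $m^{2j+1}$ in $-\dot R$ is a positive multiple of
$$\frac{d(M\bar\alpha)}{dM}+(2j+1)M\bar\alpha\,\frac{\dot\mu}\mu.$$
For $j=0$ the multiple includes the factor $(1+\varsigma)^{-1}$. These coefficients change sign at most once, and all are positive at $M=0$.

Suppose that $M>0$ and $\dot\mu>0$. Any sign change is then from minus to plus, so $-\dot R(m)/m^j$ is non-decreasing for a suitable $j\ge1$. Since $-\dot R(\mu)>0$, we get $-\dot R'(\mu)>0$. Differentiating $S'(\mu)=0$ now gives $S''\dot\mu=u(\dot RR'+R\dot R')<0$, a contradiction.

Thus any sign change is from plus to minus. Then $-\dot R(\mu)>0$ implies $-\dot R>0$ on $(0,\mu]$. Therefore $\Delta'=-uR(b)\dot R(b)>0$. ∎

## B Estimates for the dynamics

Fix the time horizon $e^{s_1d}$, where $s_1=\max(s_+,\Delta_1)+1$. We call an event *likely* if it fails with probability at most $e^{-c'd}$ for some $c'>0$. Constants $C$ are uniform in $d$, $M$ and the small parameters below. We drop the subscript $M$ when it is clear. In the estimates, $\bar m$ is either $\bar m_M$ or one fixed larger number such that $S'>0$ on $(\mu,\bar m]$.

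The Dirichlet form and the free energy are
$$\mathcal E(h)=\frac1d\sum_i\int|\Gamma^{1/2}\nabla_ih|^2d\pi,\qquad\mathcal F(\rho)=\int\log\frac{d\rho}{d\pi}\,d\rho\ge0.$$
By reversibility, a bound $\rho\le e^{NL}\pi$ on the law persists in time.

### B.1 Confinement

**Lemma 1.** *Suppose the initial law is at most $e^{NL}\pi$. Let $A$ be a closed set whose $N^{-2}$-neighbourhood has $\pi$-mass at most $e^{-N(L+c')}$. Then $A$ is likely not hit before the horizon.*

*Proof.* For the hitting time $\tau_A$, the variational formula for capacity (Fukushima et al., 2011) states
$$\int\mathbb E_\theta e^{-\tau_A/T}\,d\pi=\min\Big\{\int h^2d\pi+T\mathcal E(h):h\ge1\text{ on }A\Big\}.$$
Take $h=(1-N^2\operatorname{dist}(\cdot,A))_+$ and $T=e^{s_1d}=e^{o(N)}$. ∎

Under the prior, $\mathbb E\|f\|^2\le\kappa^2d/N\to0$. Condition on $\|f(0)\|\le1$ and put $K_0=\|y\|+2$. While $\|r\|\le K_0$, each $\alpha_i$, and then each $v_i$, is an Ornstein–Uhlenbeck process with bounded forcing. Gaussian tails give a constant $K\ge2$ such that $\max_i|\theta_i|\le K$ is likely during this time.

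Apply Lemma 1 to $\{\|r\|\ge K_0,\ \max_i|\theta_i|\le K\}$, with $L=J(\|y\|+1)^2/2\kappa+o(1)$. It shows that up to the horizon the process likely stays in the interior of
$$\mathcal K=\{\|r\|\le K_0,\ \max_i|\theta_i|\le K\}.$$
This remains true after finitely many further conditionings on events of probability $1-o(1)$.

We may therefore modify the energy away from $\mathcal K$, and we do so throughout Apps. B and C.

- Continue $\|r\|^2/2$ linearly in $\|r\|$ beyond $K_0+1$. Its gradient $\hat r$ is then the projection of $r$ onto a ball.
- In $\Phi$, replace $\alpha$ by a bounded, odd, smooth function $\chi(\alpha)$. Choose it equal to $\alpha$ for $|\alpha|\le K+2JK_0$, with $|\chi'|\le1$ and $J(K_0+1)|\chi''|\le1/4$.

The first two derivatives of $\Phi$ are now bounded uniformly in $d$, and
$$I-J\langle\hat r,\nabla^2\Phi\rangle\succeq\operatorname{diag}(\tfrac12,-CI_d).\tag{11}$$

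### B.2 Coordinates and volumes

Put $\zeta=\alpha-JR(m)$ and $\xi=v_\perp/\sqrt{1-m^2}$, where $R$ belongs to $r_M$. Then $|v|^2=|\xi|^2+cm^2/(1-m^2)$. Wherever $\Phi$ is unmodified, a change of variables gives
$$e^{dJ\langle r_M,\Phi\rangle}\lambda(d\theta)=\Big(\frac d{2\pi}\Big)^{\frac{d+1}2}e^{-d[S(m)+\zeta^2/2+|\xi|^2/2]}\,\frac{\sqrt{c+(1-m^2)|\xi|^2}}{(1-m^2)^2}\,dm\,d\zeta\,d\xi.\tag{12}$$
Including the entropy of the radius, the neuron's potential is
$$U=U_0+\tfrac12\zeta^2,\qquad U_0=S(m)+\tfrac12\big(|\xi|^2-1-\log|\xi|^2\big).$$

The *box* over an interval restricts $m$ to that interval and requires $|\zeta|\le K+JK_0$ and $|\xi|\le K$. Let $Z_{\mathcal B}$ be the mass of a box $\mathcal B$ under (12), and let $\nu_{\mathcal B}$ be the normalized restriction.

We have $S''(0)=(1+c)(1-g^2)$. Laplace's method and invariance under rotations of $v_\perp$ give, for the gas box over $[-b,b]$,
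$$Z_{\mathcal B}\to(1-g^2)^{-1/2},\qquad d\,\nu_{\mathcal B}(\Phi)\to\frac{kg}{1-g^2}H_1,\qquad\nu_{\mathcal B}(\alpha^2)=O(1/d).\tag{13}$$
For the droplet boxes over $\pm[b,\bar m]$ they give
$$Z_{\mathcal B}=e^{-d(S(\mu)+o(1))},\qquad\nu_{\mathcal B}(\Phi)\to\bar\alpha\psi_\mu.\tag{14}$$
In all three boxes, $\nu_{\mathcal B}(U\ge L)\le e^{-d(L-o(1))}$.

Write $\mathsf n=\frac dN\#\{i:|m_i|>b\}$ for the droplet count.

**Lemma 2.** *Fix $M',\delta\ge0$. Consider the configurations in $\mathcal K$ with all $|m_i|\le\bar m$, with $\mathsf n\le M'$, and with $\|r-r_M\|\ge\delta$. Their $N^{-2}$-neighbourhood has $\pi$-mass at most*
$$\exp\Big\{-N\Big[F(M)+(M'-M)S(\mu)+\frac{J\delta^2}{2\kappa}-o(1)\Big]\Big\}.$$

*Proof.* Use the identity
$$\tfrac12\|r\|^2=\tfrac12\|r-r_M\|^2+\langle r_M,y\rangle-\tfrac12\|r_M\|^2-\langle r_M,f\rangle.\tag{15}$$
After bounding the first term, the integral factorizes into copies of (12). The indices of the droplets can be chosen in $e^{O(N\log d/d)}=e^{o(N)}$ ways. Since $S(\mu)\le0$, the largest permitted count gives the upper bound. Now apply (13), (14) and (10). Passing to the neighbourhood moves the thresholds by $o(1)$, which does not affect these estimates. ∎

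### B.3 One neuron given the others

Let $r^i$ be the discrepancy with neuron $i$ removed. Let $\pi_{\mathcal B}$ be the law of $\theta_i$ under $\pi$, given the other neurons and given $\theta_i\in\mathcal B$.

**Lemma 3.** *Start from an exchangeable law at most $e^{CN}\pi$, and let $\bar\rho$ be the law at a uniform time in $[0,T]$. Let $q_i$ be the conditional density of $\theta_i$ under $\bar\rho$, relative to $\lambda$. Put $D=0$ for the gas and droplet boxes, and $D=\Delta$ for the boxes over $\pm[0,\mu]$. Then, for small $\delta$,*
$$\bar\rho\Big(\|r^i-r_M\|\le2\delta,\ \theta_i\in\mathcal B,\ q_i>e^{1/d}\frac{d\pi_{\mathcal B}}{d\lambda}\Big)\le\frac{e^{(D+C\delta+o(1))d}}T.\tag{16}$$
*Consequently, for $A\subset\mathcal B$,*
$$\bar\rho\big(\|r^i-r_M\|\le2\delta,\ \theta_i\in A\big)\le e^{(C\delta+o(1))d}\Big(\nu_{\mathcal B}(A)+\frac{e^{Dd}}T\Big).\tag{17}$$

*Proof.* Let $h=d\bar\rho/d\pi$. The free energy starts below $CN$, stays non-negative, and dissipates at rate $4\mathcal E(\sqrt{h_t})$. Convexity of $h\mapsto\mathcal E(\sqrt h)$ and exchangeability give
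$$\int|\nabla_i\sqrt h|^2d\pi\le Cd/T.$$

On an interval, apply Cauchy–Schwarz to $\varphi(x')-\varphi(x)=\int_x^{x'}\varphi'$. This bounds the Poincaré constant of the density proportional to $e^{-dS}$ by $e^{(D'+o(1))d}$, where
$$D'=\max_{x\le z\le x'}\big[S(z)-S(x)-S(x')\big]+\min S.$$
By A.1, $D'\le D$ on each of our intervals.

Up to a factor bounded above and below, (12) is a product of this density and two Gaussians restricted to convex sets. The map $(m,\zeta,\xi)\mapsto\theta$ is uniformly Lipschitz on the box. So $\nu_{\mathcal B}$ has Poincaré constant at most $e^{(D+o(1))d}$.

For $\|r^i-r_M\|\le2\delta$, we have
$$\frac{d\pi_{\mathcal B}}{d\lambda}\propto\exp\Big(dJ\langle r^i,\Phi\rangle-\frac{J\kappa d^2}{2N}\|\Phi\|^2\Big).\tag{18}$$
Thus $\pi_{\mathcal B}$ and $\nu_{\mathcal B}$ agree within a factor $e^{(C\delta+o(1))d}$, and so do their Poincaré constants.

The event in (16) implies $h>e^{1/d}\pi_{\mathcal B}(h)$, and hence $h\le Cd^2\big(\sqrt h-\pi_{\mathcal B}(\sqrt h)\big)^2$. Integrating against $\pi$ and applying the Poincaré inequality proves (16). Splitting according to that event gives (17). ∎

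In particular, consider the times in $[0,T]$ at which the configuration lies in $\mathcal K$ and $\|r-r_M\|\le\delta$. The expected amount of such time that a given neuron spends in $\{|m|\le\bar m,\ U\ge L\}$ is at most
$$e^{(C\delta+o(1))d}\big(1+Te^{-Ld}\big).\tag{19}$$

### B.4 Crossing barriers

Fix a small $\varepsilon>0$. In the variables $(v_1,|v_\perp|)$, let $z=\nabla\zeta$, which is bounded. Define
$$A_\varepsilon=1+\sup|z|^2/\varepsilon^2,\qquad\vartheta=\min(1,A_\varepsilon/\eta),\qquad G=U_0+\tfrac12\vartheta\zeta^2\le U.$$
Let $\tau_*$ be the first time that the process leaves the interior of $\mathcal K$ or $\|r-r_M\|\ge\delta$.

**Lemma 4.** *If $\delta\le\varepsilon$ is small enough, the following hold before $\tau_*$.*

*(a) Suppose that at a stopping time $j$ given neurons have $|m|\le\bar m$ and $G\le0.8\Delta$. Let $0.9\Delta\le L\le\Delta-\varepsilon$. The conditional probability that all of them reach $U_0=L$ within time $T$ is at most*
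$$\big[e^{(C\varepsilon-L)d}(e^{0.8\Delta d}+T)\big]^j.$$

*(b) Start from an exchangeable law at most $e^{CN}\pi$, with all $|m_i|\le\bar m$ and all $G(\theta_i)\le\Delta$. The probability that some neuron reaches $U_0=S(\bar m)$ within time $T$ is at most*
$$e^{(C\varepsilon-S(\bar m))d}(e^{\Delta d}+T).$$
*In particular, this bounds the probability of reaching $|m|=\bar m$.*

*Proof.* The variables $(\alpha,v_1,|v_\perp|)$ of a neuron have drift $\Gamma(-\nabla U+O(\delta+1/d))$ and noise $\sqrt{2\Gamma/d}$, where $\Gamma$ is now $\operatorname{diag}(\eta,1,1)$. The logarithm in $U_0$ accounts for the Bessel drift. The error bound is uniform on the compact set where $|m|\le\bar m$, $U_0\le S(\bar m)$ and $|\alpha|\le K$.

Let $V=e^{(1-\varepsilon)dG}$ and $P=\nabla U_0+\vartheta\zeta z$. By Itô's formula, the drift of $V$, divided by $(1-\varepsilon)dV$, is at most
$$-\varepsilon|P|^2+(1-\vartheta)|\zeta||P||z|-\varepsilon\eta\vartheta\zeta^2+CA_\varepsilon(\delta+1/d).$$
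Either $\vartheta=1$ or $\eta\vartheta=A_\varepsilon$. In both cases this is at most
$$-\tfrac\varepsilon2(|P|^2+\zeta^2)+CA_\varepsilon(\delta+1/d).$$

For small $\delta$, the drift is therefore positive only near the critical points $\zeta=0$, $|\xi|=1$, $m\in\{0,\pm b,\pm\mu\}$. Near the minima it is at most $e^{2\varepsilon d}$. Near $\pm b$ it is at most $e^{(\Delta+2\varepsilon)d}$, and there $U_0>\Delta-\varepsilon$.

For (a), stop neuron $i$ at the time $\tau_i$ when it reaches $L$, or at $\tau_*$. The processes
$$V_i(t\wedge\tau_i)+e^{2\varepsilon d}(T-t\wedge\tau_i)$$
are positive supermartingales with orthogonal martingale parts. Their product is a supermartingale, and Markov's inequality gives (a).

For (b), bound the time spent near $\pm b$ by (19). The expectation of the stopped $V$ is then at most $e^{C\varepsilon d}(e^{\Delta d}+T)$. Apply Markov's inequality and sum over the polynomially many neurons. ∎

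### B.5 Relaxation of the free energy

**Lemma 5.** *Let $\bar\rho$ be as in Lemma 3, with $T\ge e^{\Delta d/3}$ and $\delta$ small. Suppose that under $\bar\rho$ it is likely that the configuration lies in $\mathcal K$, all $|m_i|\le\bar m$, $\|r-r_M\|\le3\delta/2$, and $\mathsf n=M+o(1)$. Then $\mathcal F(\bar\rho)\le N(F(M)+o(1))$.*

*Proof.* Han's inequality bounds the relative entropy of $\bar\rho$ with respect to $\lambda^{\otimes N}$ by $\sum_i\mathbb E\log q_i$.

Intersect the assumed event with the complements of the events in (16), for all neurons and for the gas and droplet boxes. The intersection is still likely. Its complement contributes $o(N)$ to the free energy, for two reasons. The modified loss is polynomially bounded. Also $\mathbb E(\log q_i)_+^2\le CN^2$, since the joint density relative to the prior is at most $e^{CN}$, while the marginal density of the other neurons is below $e^{-t}$ with probability at most $e^{-t}$.

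On the intersection, let $\mathcal B$ be the box containing $\theta_i$. Apply Jensen's inequality under $\nu_{\mathcal B}$ to the normalization in (18). This gives
$$\log q_i\le\frac1d+dJ\langle r^i,\Phi(\theta_i)\rangle-\log Z_{\mathcal B}-dJ\langle r^i-r_M,\nu_{\mathcal B}(\Phi)\rangle+\frac{Cd^2}N\nu_{\mathcal B}(\alpha^2).$$
Replacing $r^i$ by $r$ costs at most $Cd^2(\alpha_i^2+\nu_{\mathcal B}(\alpha^2))/N$. The entropy inequality relative to the Gaussian prior gives $\mathbb E\alpha_i^2=O(1/d)$. Averaged over neurons, the terms with $d^2/N$ thus have expectation $O(d/N)$.

By (13), (14) and (5), the average of $\kappa d\,\nu_{\mathcal B}(\Phi)$ over neurons is $y-r_M+o(1)$. Adding the loss, we obtain
$$\frac{\mathcal F(\bar\rho)}N\le\frac J\kappa\,\mathbb E\Big[\tfrac12\|r\|^2+\langle r,y-r\rangle-\langle r-r_M,y-r_M\rangle\Big]+\tfrac12\log(1-g^2)+MS(\mu)+o(1).$$
The bracket equals $\langle r_M,y\rangle-\frac12\|r_M\|^2-\frac12\|r-r_M\|^2$. Compare with (10). ∎

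**Lemma 6.** *Suppose $\mathcal F(\rho)\le N(L+o(1))$, and $\rho$ gives probability $1-o(1)$ to a set of $\pi$-mass at most $e^{-N(L-o(1))}$. Then $d\rho/d\pi\le e^{N(L+o(1))}$ with $\rho$-probability $1-o(1)$.*

*Proof.* Put $Y=N^{-1}\log(d\rho/d\pi)$. The volume assumption gives $Y\ge L-o(1)$ with probability $1-o(1)$. Since $\pi$ has mass at most one, $\rho(Y\le-t)\le e^{-Nt}$. Hence $\mathbb E(Y-L)_-\to0$. The bound on $\mathbb EY$ then gives $\mathbb E(Y-L)_+\to0$. ∎

## C Proof of Claim II

Consider a possibly randomized stopping time that is symmetric in the neurons. We say that the process is *settled at $M$* at this time if, after conditioning on a symmetric past event of probability $1-o(1)$:

- its law is at most $e^{N(F(M)+o(1))}\pi$;
- it lies in $\mathcal K$, with $|m_i|\le\bar m_M$ and $G(\theta_i)\le0.8\Delta(M)$ for all $i$;
- $\mathsf n=M+o(1)$.

### C.1 The initial transient

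**Proposition 7.** *For each fixed $\varepsilon$, the process is settled at $M=0$ at a deterministic time $t_d\le d$.*

*Proof.* We compare with independent Gaussian neurons $\theta_i'$ having the same initial values and the same noise. Their drift is $-\Gamma[\theta'-g_t(v_1',\alpha'e_1)]$, where
$$\Sigma_t=d\operatorname{Cov}(\alpha',v_1'),\qquad\bar r_t=y-\kappa k(\Sigma_t)_{12}H_1,\qquad g_t=Jk\langle\bar r_t,H_1\rangle.$$
Define
$$\mathcal G(\Sigma)=\frac J{2\kappa}\|\bar r\|^2+\frac12(\operatorname{tr}\Sigma-2-\log\det\Sigma),\qquad X=2\nabla\mathcal G=\begin{pmatrix}1&-g\\-g&1\end{pmatrix}-\Sigma^{-1}.$$
With $\Gamma=\operatorname{diag}(\eta,1)$, we have $\dot\Sigma=-\Gamma X\Sigma-\Sigma X\Gamma$. Therefore $\dot{\mathcal G}\le-\lambda_{\min}(\Sigma)\operatorname{tr}X^2$.

The function $\mathcal G$ is strongly convex on its compact sublevel sets, and its minimum is $F(0)$. So $\mathcal G(\Sigma_t)\le F(0)+Ce^{-t/C}$ uniformly in $\eta$, and $\|\bar r_t\|\le\|y\|$. In particular $\|r_M\|\le\|y\|$ for all $M$.

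Work for now on a bounded time interval. Let $r'$ be the discrepancy of the Gaussian neurons. Its variance is $O(d/N)$ and, by (3), its mean is $\bar r_t+o(1)$. Their law $\rho_t'$ therefore satisfies $\mathcal F(\rho_t')\le N(\mathcal G(\Sigma_t)+o(1))$.

These neurons solve the true equation up to the defect
$$\Xi_i=J\langle\hat r',\nabla\Phi(\theta_i')\rangle-g_t(v_{i1}',\alpha_i'e_1).$$
We claim that $\mathbb E|\Xi_i|^2=o(1/d)$. With $\bar r_t$ in place of $\hat r'$, this follows from (3) by Taylor expansion. Removing neuron $i$ from $r'$ changes $\Xi_i$ by at most $Cd|\alpha_i'|/N$. What remains is $J\langle\phi,\nabla\Phi(\theta_i')\rangle$, where $\phi$ is independent of $\theta_i'$ and $\mathbb E\|\phi\|^2\to0$. Its $v$-component is at most $C|\alpha_i'|\|\phi\|$. Its $\alpha$-component is bounded in absolute value by that of an odd, $C\|\phi\|$-Lipschitz function of $v_i'$. The Gaussian Poincaré inequality now proves the claim.

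Let $D_i=(\alpha_i-\alpha_i')^2/\eta+|v_i-v_i'|^2$. Taylor's formula and the derivative bounds behind (11) give
$$\tfrac12\dot D_i\le-\tfrac14(\alpha_i-\alpha_i')^2+CD_i+C|\Xi_i|^2+J\langle\hat r-\hat r',\Phi(\theta_i)-\Phi(\theta_i')\rangle.\tag{20}$$
Summed with weight $\kappa d/N$, the last terms are at most $-J\|\hat r-\hat r'\|^2$, because projection onto a ball is firmly non-expansive. Grönwall's inequality gives
$$\mathbb ED_i=o(1/d),\qquad\mathbb E\int\|\hat r-\hat r'\|^2dt\to0.$$

Now use (20) for each neuron separately, together with
$$|\Xi_i|\le C\big(\|\hat r'-\bar r_t\|+|\alpha_i'|+|v_{i1}'|\big).$$
This yields $\max_iD_i\to0$ in probability. At any fixed time, all neurons thus have $m_i=o(1)$ and $G(\theta_i)=o(1)$ with probability tending to one.

Finally we use a consequence of the evolution variational inequality (Ambrosio et al., 2008, Ch. 11). For a Langevin diffusion whose potential has Hessian at least $-C$,
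$$\mathcal F(\rho_{t+1})\le\mathcal F(\rho')+C'W_2^2(\rho_t,\rho')\quad\text{for every }\rho',$$
with $C'$ depending only on $C$. By (11) and convexity of the loss, this applies in the metric $d\sum_i(\alpha_i^2/\eta+|v_i|^2)$. In that metric $W_2^2(\rho_t,\rho_t')=o(N)$.

Let $t\to\infty$ sufficiently slowly, and condition on $\|f(0)\|\le1$ at the end. Lemmas 2 and 6 finish the proof. ∎

### C.2 Adding a batch of droplets

Fix $\varepsilon_0>0$. Choose $\varepsilon$ small in terms of $\varepsilon_0$, then $\delta$ as in Lemmas 4 and 5, and then a step $\iota>0$ small compared with $\delta^2$.

**Proposition 8.** *Suppose the process is settled at $M\le M_1-\varepsilon_0$. It is then settled at $M+\iota$ after a further time between $e^{(\Delta(M)-C\varepsilon)d}$ and $e^{(\Delta(M)+C\varepsilon)d}$. With probability $1-o(1)$, throughout this time $\|r-r_M\|<\delta$ and $|\mathsf n-M|\le2\iota$.*

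*Proof.* Reset the clock, and put $T=e^{(\Delta+2\varepsilon)d}$ and $T_0=e^{\Delta d/2}$. Consider the grid of times $(j+\mathsf U)T_0$, $j\ge0$, where $\mathsf U$ is an independent uniform variable on $[0,1]$. Let $\tau$ be the first grid time at which $\mathsf n\ge M+\iota$.

*Control of the crossings.* Up to time $\tau_*\wedge2T$, the following events are likely.

1. No neuron reaches $|m|=\bar m$. This is Lemma 4(b), since $S(\bar m)>\Delta$.
2. At grid times, all neurons have $U\le0.7\Delta$. By (19), the expected number of violations is at most
$$e^{C\varepsilon d}(1+Te^{-0.7\Delta d})/T_0\le e^{(C\varepsilon-0.2\Delta)d}.$$
3. In each grid interval, including the initial one, at most five neurons reach $U_0=0.9\Delta$. By Lemma 4(a), six do so with probability at most $e^{(C\varepsilon-0.6\Delta)d}$. There are at most $e^{(0.5\Delta+C\varepsilon)d}$ intervals.

A neuron changes $\mathsf n$ only by passing through $|m|=b$, where $U_0\ge\Delta$. So $\mathsf n$ varies by at most $5d/N$ within an interval. Up to time $\tau_*\wedge(\tau+2T_0)\wedge2T$, it stays below $M+\iota+o(1)$.

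Apply Lemmas 1 and 2 with $M'=M+2\iota$. Since $\iota\ll\delta^2$, it is likely that $\tau_*>(\tau+2T_0)\wedge2T$. For $M\ge\iota$, the same lemmas with $M'=M-\iota$ and $\delta=0$ keep $\mathsf n$ above $M-\iota$, because $S(\mu)<0$.

*Duration.* Lemma 4(a), with $L=\Delta-\varepsilon$, shows that likely no neuron crosses before $e^{(\Delta-C\varepsilon)d}$. This bounds $\tau$ from below.

If $\tau>T$, then on the preceding events at least half of the neurons have $|m|\le b$ at every time in $[0,T]$. Apply (17) to the boxes over $\pm[0,\mu]$. It bounds the probability of this by
$$e^{(C\delta+o(1))d}\big(e^{S(\mu)d}+e^{-2\varepsilon d}\big).$$
This is exponentially small, since $S(\mu)$ is bounded away from zero for $M\le M_1-\varepsilon_0$. Thus $\tau\le T$ is likely.

*Settling again.* Condition on $\tau\le T$, and wait an independent uniform time in $[0,1]$. The resulting law is at most twice $\int_0^{T+1}\rho_t\,dt$, and hence at most $e^{CN}\pi$. Wait a further independent uniform time in $[0,T_0]$, and call the law $\bar\rho$.

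Under $\bar\rho$ it is likely that $\|r-r_M\|<\delta$ and $\mathsf n=M+\iota+o(1)$. By (19), it is also likely that every neuron has $U\le0.7\Delta$.

Since $\iota$ is small, we may change the reference state to $M+\iota$. The count is unchanged, all $|m_i|\le\bar m_{M+\iota}$, and $\|r-r_{M+\iota}\|\le3\delta/2$. Every neuron has $G\le U\le0.8\Delta(M+\iota)$. Lemma 5 gives $\mathcal F(\bar\rho)\le N(F(M+\iota)+o(1))$. Lemmas 2 and 6 give the required density bound. ∎

### C.3 The second plateau and the conclusion

Take the reference state $M_1$. Choose $\bar m>\bar m_{M_1}$ before the next critical point, with $S(\bar m)>s_+$. Choose small parameters $\varepsilon_1,\delta_1$ for Lemma 4, and then $\varepsilon_0\ll\delta_1^2$.

Proposition 7 and finitely many applications of Proposition 8 settle the process at some $M\in(M_1-\varepsilon_0,M_1)$. Its law is then at most $e^{N(F(M_1)+C\varepsilon_0)}\pi$. Relative to the state $M_1$, every neuron has $U\le\Delta_1$.

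By Lemma 4(b), likely no neuron reaches $\bar m$ before $\tau_*\wedge e^{s_+d}$. The count stays below a constant $M'$ by Lemma 1, because each droplet has prior probability at most $e^{-dI(b)/2}$. Now $S(\mu)=0$, so the exponent in Lemma 2 does not depend on $M'$. Lemma 1 therefore keeps $\|r-r_{M_1}\|<\delta_1$ up to time $e^{s_+d}$.

It remains to read off the clock. There are finitely many steps and $\Delta$ is increasing. Hence the step from $M$ ends at total time $e^{(\Delta(M)+O(\varepsilon))d}$. Since $\Delta'$ is bounded below, the step in progress at time $e^{sd}$ has $|M-M(s)|\le C\varepsilon$. In the final stage, $|M_1-M(s)|\le C\varepsilon_0$.

Letting the small parameters tend to zero proves the uniform convergence of $r$. During a step, all but five neurons have $U_0\le0.9\Delta$, so the count is insensitive to a small change of $b$. This proves the convergence of the count. ∎

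## D Proofs of Claims III and IV

### D.1 The mixed states at large $u$

Let $J\to\infty$ and put $x=\mu^2$. By A.1, $0\le\Theta<\omega\beta$. The Hermite expansion of $\psi_m$ gives
$$\|r_M\|^2=\omega^{-2}\sum_jp_j^2/\gamma_j.\tag{21}$$

Suppose $p_1$ stays above a positive constant. By (8), at $m^2=3\sqrt{1+c}/(Jp_1)$ we have $R>0$ and $S<0$. Hence $\Delta=O(1/J)$ and $S(\mu)<0$. In particular $\Delta_0=O(1/J)$.

It follows that $p_1\to0$ whenever $J\Delta\to\infty$, and also at $M=M_1$. We consider only these cases. Then $\Theta\to\omega\beta$, and $R(\mu)>0$ forces $x\to0$. The droplets' linear component is $6\Theta/(\omega x)\to\infty$, while $\langle r,H_1\rangle=O(1/J)$. So (5) forces $g\to-1$.

Put $m^2=xz$. Then
$$S=\frac{(1+c)x}2\,z\big[1+O(xz)-P(z)^2\big],\qquad P(z)=g+P_1z-P_2z^2\big(1+O(x^2z)\big),\tag{22}$$
where
$$P_1=\frac{Jp_1x}{\sqrt{1+c}},\qquad P_2=\frac{9J\Theta x^3}{20\sqrt{1+c}}.$$
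These expansions may be differentiated on compact sets of $z$. The conditions on the well in (5) become
$$P(1)\ge1,\qquad P(1)\big(P(1)+2P'(1)\big)=1+O(x).\tag{23}$$
They imply $P_2\ge2-o(1)$ and $P_1=\frac53P_2(1+o(1))+O(1)$. Hence $p_0=O(x^3)$ and $p_1=O(x^2)$. The term $j=2$ dominates (21), and
$$\|r_M\|^2\sim\tfrac{27}{10}\beta^2x^2.\tag{24}$$

**The end of the branch.** At $M_1$ we have $P(1)=1+O(x)$, so (23) gives $P_1\to4$ and $P_2\to2$. Thus $x\asymp J^{-1/3}$, and
$$\frac S{2(1+c)x}\longrightarrow z^2(z-1)^2(2-z).$$
The limit has local maxima at $z=(11\mp\sqrt{41})/10$, with values $0.0950\ldots$ and $0.4310\ldots$. Together with (24), this proves the three asymptotic statements in Claim IV.2.

**The interior of the branch.** Under the assumptions of Claim III, eventually $\Delta_0<s<\Delta_1$, so $s=\Delta(M(s))$. If $P_2$ were bounded along a subsequence, (22) would give $s\asymp x\asymp J^{-1/3}$. That is excluded, so $P_2\to\infty$ and $P_1\sim5P_2/3$.

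With $z'=P_1z$, equation (22) becomes
$$S=\frac{(1+c)x}{2P_1}\big[z'^2(2-z')+o(1)\big]\qquad(0\le z'\le3).$$
The maximum of $z'^2(2-z')$ is $32/27$. Therefore
$$s\sim\frac{16(1+c)x}{27P_1}\sim\frac{64(1+c)^{3/2}}{81J\omega\beta x^2}.$$
Multiplying by (24) proves (7). ∎

### D.2 The posterior

We return to the unmodified measure (1).

**Near the transition.** At $u=u_c$ and $M=0$, we have $S(\mu)=0$ and $R>0$ on $[\mu,1]$. The implicit function theorem and $\frac d{dM}S_M(\mu_M)>0$ give $M_1\to0$ as $u\downarrow u_c$. So $R$ remains positive on $[\mu,1]$, and A.1 gives $\Lambda=\infty$.

Whenever $\Lambda=\infty$, we have $S_{M_1}\ge0$. Apply (15) with $(1-\delta')r_{M_1}$ in place of $r_M$. The corresponding action is at least $\delta'I$, so Laplace's method applies to (12) on the whole space. This gives
$$\pi(\|r-r_{M_1}\|\ge\delta)\le\exp\Big\{-N\Big[F(M_1)+\frac{J\delta^2}{2\kappa}-O(\delta')-o(1)\Big]\Big\}.$$
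The settled laws of App. C are supported in $\mathcal K$, where the two energies agree. They show that the total mass of $\pi$ is at least $e^{-N(F(M)+o(1))}$ for $M$ arbitrarily close to $M_1$. Taking $\delta'$ small proves Claim IV.1.

**Large $u$.** Fix an integer $L\ge2$, and put $m_j=jh$ for $1\le j\le L$, with $h$ small. By Vandermonde inversion, there are $A_j=O(h^{-3})$ such that $\sum_jA_j\psi_{m_j}$ matches the first $L$ odd Hermite coefficients of $y$. The squared error is $O(h^{4L-4})$.

Choose $q_j=O(h)$ with $m_j=q_j/\sqrt{c+1+q_j^2}$. Define a product trial law by shifting the prior of $\lfloor|A_j|N/(\kappa q_jd)\rfloor$ neurons by $(q_j\operatorname{sign}A_j,\ q_je_1)$, for each $j$. Its relative entropy is $N\big(\sum_j|A_j|q_j/\kappa+o(1)\big)$. Its output converges in mean square to $\sum_jA_j\psi_{m_j}$.

The Gibbs variational principle therefore bounds the total mass of $\pi$ below by
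$$\exp\big\{-C_LN(Jh^{4L-4}+h^{-2})\big\}.$$
On the other hand, $\pi(\|r\|^2\ge e)\le\exp(-NJe/2\kappa)$ for every $e>0$. Take $h=J^{-1/(4L-2)}$. With posterior probability tending to one,
$$\|r\|^2\le C_L'\,J^{-1+1/(2L-1)}.$$
Since $J=\sqrt u$ and $L$ is arbitrary, this completes Claim IV.2. ∎
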